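# Splitting Algorithms for Strongly Quasiconvex Minimization: the Optimal Exponent of the Condition Number Is 3/4 for Constrained and 1 for Composite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine how far forward-backward-forward splitting can be accelerated when strong convexity is weakened to strong quasiconvexity. Let $f$ have an $L$-Lipschitz gradient, let $g$ be convex, let $f+g$ be $\gamma$-strongly quasiconvex, and put $\kappa=L/\gamma$. We count the function values, gradients and resolvents needed, independently of the dimension, to reduce a known bound on the distance to the solution by a factor of four. When $g$ is the indicator of a closed convex set, this number is $\kappa^{3/4}$ up to logarithmic factors. A deterministic algorithm that knows $L$ and $\gamma$ attains it, improving on the order $\kappa$ of Tseng's method. No randomized algorithm has a smaller exponent, even if projections are free. For general $g$ the number is $\kappa$ up to logarithmic factors, so no inertial terms, correction terms or stepsize rules improve the exponent of Tseng's method.

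**Keywords** Forward-backward-forward algorithm · Strongly quasiconvex function · Acceleration · Oracle complexity · Lower bound

**Mathematics Subject Classification** 90C26 · 90C60 · 65K05

## 1 Introduction

Throughout, $H$ is a real Hilbert space. We consider the inclusion

$$\text{find } x\in H \text{ such that } 0\in(A+B)x, \tag{1}$$

where $A$ is maximal monotone and is accessed through its resolvents $J^A_\lambda=(I+\lambda A)^{-1}$, while $B$ is $L$-Lipschitz and is accessed through its values. The basic method for (1) is the forward-backward-forward algorithm of Tseng (2000),

$$y_k=J^A_\lambda(x_k-\lambda Bx_k),\qquad x_{k+1}=y_k-\lambda(By_k-Bx_k). \tag{2}$$

Much effort has gone into speeding up such methods with inertial terms (Polyak 1964; Boţ et al. 2023) and correction terms (Kim 2021; Maingé 2021). Ogwo et al. (2025) apply a relaxed form of (2), with a self-adaptive stepsize, at the point

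$$z_k=x_k+\alpha_k(x_k-x_{k-1})+\delta(1+\alpha_k)(z_{k-1}-x_k)-\alpha_k\delta(z_{k-2}-x_{k-1}).$$

They prove weak convergence for monotone $B$ and linear convergence for strongly monotone $B$. Their Example 5.2 goes beyond this theory: it compares the method with two accelerated schemes on a nonconvex, strongly quasiconvex function. This raises the question of how much any acceleration device can gain under strong quasiconvexity.

We study the question in the setting where (2) applies. Let $A=\partial g$ with $g$ proper, convex and lower semicontinuous, and let $B=\nabla f$. Assume that $h=f+g$ is $\gamma$-strongly quasiconvex in the sense of Polyak (1966) and has a minimizer $x^*$. Put $\kappa=L/\gamma$. We call this the *composite problem*. If $g$ is the indicator of a closed convex set $C$, so that $A=N_C$, we call it the *constrained problem*.

For strongly convex $f$, accelerated methods reach relative accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ steps (Nesterov 2013). For strongly quasiconvex functions, Lara (2022) and Grad et al. (2023) studied proximal point methods. Lara et al. (2024) and Hadjisavvas et al. (2025) proved linear convergence of gradient and momentum methods without constraints. Acceleration is available for quasar-convex functions (Hinder et al. 2020; Martínez-Rubio 2025). However, the quasar parameter that Lara et al. (2024) derive from strong quasiconvexity is $1/\kappa$, and with this value those bounds are no better than order $\kappa$. The lower bound of Yue et al. (2023) concerns Polyak–Łojasiewicz functions, which need not be quasiconvex.

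Very recently, Alves et al. (2026) showed that (2) solves the constrained problem in $O(\kappa\log(1/\varepsilon))$ steps. To our knowledge this is the best bound for that problem in the literature.

We determine the optimal exponent of $\kappa$ for both problems. Let $N_{\rm con}(\kappa,\varepsilon)$ and $N_{\rm comp}(\kappa,\varepsilon)$ be their dimension-independent oracle complexities (Definition 2.2). For large $\kappa$ and $0<\varepsilon\le1/4$, we prove with absolute constants $c_1,c_2>0$ that

$$c_1\Big(\frac{\kappa}{\log\kappa}\Big)^{3/4}\le N_{\rm con}(\kappa,\varepsilon)\le c_2\,\kappa^{3/4}(\log\kappa)^{9/2}\log\frac1\varepsilon, \tag{3}$$

$$c_1\frac{\kappa}{(\log\kappa)^2}\le N_{\rm comp}(\kappa,\varepsilon)\le c_2\,\kappa\log\frac1\varepsilon. \tag{4}$$

Thus the constrained problem can be accelerated, but not to the order $\sqrt\kappa$. On the composite problem, the unmodified method (2) already has the optimal exponent. The upper bounds are deterministic, and the one in (3) uses function values. The lower bounds hold for all randomized algorithms. They use spaces of very large dimension and do not contain the factor $\log(1/\varepsilon)$.

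Section 2 collects definitions and tools. Section 3 states the accelerated algorithm, and Section 4 proves the upper bounds. Section 5 constructs the examples that give the lower bounds, and Section 6 concludes.

## 2 Preliminaries

We write $s_+=\max\{s,0\}$ and denote the projection onto $C$ by $P_C$. All constants in $O(\cdot)$ are absolute.

**Definition 2.1** A function $h$ is *$\gamma$-strongly quasiconvex* on a convex set (by default, its domain) if, for all $x,z$ in that set and all $s\in[0,1]$,

$$h((1-s)x+sz)\le\max\{h(x),h(z)\}-\tfrac\gamma2s(1-s)\|x-z\|^2 .$$

For $h=f+g$ as above, letting $s\to0$ gives

$$w\in(A+B)y,\quad h(z)\le h(y)\quad\Longrightarrow\quad\langle w,z-y\rangle\le-\tfrac\gamma2\|z-y\|^2. \tag{5}$$

Taking $s=1/2$ gives

$$\|y-x^*\|^2\le\tfrac8\gamma\,(h(y)-h(x^*)). \tag{6}$$

**Definition 2.2** An *oracle call* at $(x,\lambda)\in H\times(0,\infty)$ returns $f(x)$, $Bx$, $y=J_\lambda^Ax$ and $g(y)$. An algorithm receives $L$, $\gamma$, a point $x_0$ and a number $R\ge\|x_0-x^*\|$. It may choose its calls and its output in any adaptive, randomized way. The *complexity* of a class is the least $N$ such that, in every $H$, some algorithm with at most $N$ calls returns a point within $\varepsilon R$ of $x^*$, with probability at least $1/2$, on every problem of the class.

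**Lemma 2.3** (Vladimirov et al. 1978) *Let $f$ be continuously differentiable and let $C$ be convex. Suppose that $\langle\nabla f(x),z-x\rangle\le-\frac\gamma2\|z-x\|^2$ for all $x,z\in C$ with $f(z)\le f(x)$. Then $f$ is $\frac\gamma2$-strongly quasiconvex on $C$.*

*Proof* Put $\varphi(s)=f(x+s(z-x))$ and $c=\frac\gamma2\|z-x\|^2$. Then $\varphi'(s)(s-r)\ge c(s-r)^2$ whenever $\varphi(r)\le\varphi(s)$. So $\varphi$ decreases up to its minimizer on $[0,1]$ and increases afterwards. By symmetry it suffices to consider $t$ to the right of the minimizer. Let $r$ be the least point of $[0,1]$ with $\varphi(r)\le\varphi(t)$.

If $r\le1/2$, integrating $\varphi'(s)\ge c(s-r)$ over $[t,1]$ gives $\varphi(1)-\varphi(t)\ge\frac c2t(1-t)$. If $r>1/2$, then $\varphi(r)=\varphi(t)$, and integrating $\varphi'(s)\le-c(t-s)$ over $[0,r]$ gives $\varphi(0)-\varphi(t)\ge\frac c2rt\ge\frac c2t(1-t)$. □

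**Lemma 2.4** *Let $\Psi$ be proper and lower semicontinuous, with $\Psi+\frac1{4\lambda}\|\cdot\|^2$ convex. Each $x\in H$ has a unique representation $x=y+\lambda w$ with $w\in\partial\Psi(y)$. The envelope $E(x)=\min_z\{\Psi(z)+\frac1{2\lambda}\|x-z\|^2\}$ satisfies*

$$E(x)=\Psi(y)+\tfrac\lambda2\|w\|^2,\qquad\nabla E(x)=w,$$

*and $\nabla E$ is $\frac1\lambda$-Lipschitz.*

*Proof* Everything except the constant follows from the convex case (Moreau 1965) by completing the square. Since $\langle w-w',y-y'\rangle\ge-\frac1{2\lambda}\|y-y'\|^2$, expanding $\|x-x'\|^2$ gives $\|x-x'\|\ge\lambda\|w-w'\|$. □

The next lemma replaces a fixed inertial parameter by a search. Binary search for this parameter is due to Hinder et al. (2020), and its use on a Moreau envelope under constraints is due to Martínez-Rubio (2025).

**Lemma 2.5** *Let $\nabla\phi$ be $2$-Lipschitz on a closed convex set $C$. Let $y\in C$, $v\in H$ and $\eta>0$, and suppose that $\Gamma>0$ is known with $\Gamma^2\ge\|v-y\|^2+\phi(y)-\inf_C\phi$. Using $O(\log^2(2+\Gamma^2/\eta))$ projections and evaluations of $\phi,\nabla\phi$ on $C$, one can find $p\in C$, $n\in N_C(p)$ and $w=\nabla\phi(p)+n$ such that*

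$$\phi(p)+\tfrac18\|w\|^2\le\phi(y)+\eta,\qquad\langle w,p-v\rangle\le\eta. \tag{7}$$

*We write $(p,n,w)=\mathcal S(\phi,y,v)$.*

*Proof* Let $E$ be the envelope, with $\lambda=1/4$, of $\phi$ plus the indicator of $C$. Then $E(y)\le\phi(y)$ and $\|\nabla E(y)\|^2\le8\Gamma^2$. Hence $\|\nabla E\|\le7\Gamma$ on the segment $[y,v]$.

To *test* a point $x\in[y,v]$, start from $q_0=y$ and perform the forward-backward-forward steps

$$q_{i+1}=P_C\big(x-\tfrac14\nabla\phi(q_i)\big),\quad n=4(x-q_{i+1})-\nabla\phi(q_i),\quad w=\nabla\phi(q_{i+1})+n .$$

Put $p=q_{i+1}$. Then $n\in N_C(p)$. By Lemma 2.4, at the point $\tilde x=p+w/4$ we know exactly that $E(\tilde x)=\phi(p)+\frac18\|w\|^2$ and $\nabla E(\tilde x)=w$.

The map $q_i\mapsto q_{i+1}$ is a $\frac12$-contraction whose fixed point $x-\frac14\nabla E(x)$ is within $3\Gamma$ of $y$. Since $\tilde x-x=\frac14(\nabla\phi(q_{i+1})-\nabla\phi(q_i))$, we get $\|\tilde x-x\|\le3\Gamma2^{-i}$.

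Let $Q=\lceil8\Gamma^2/\eta\rceil$ and $\delta=\eta/(4Q)$. After $O(\log(2+\Gamma^2/\eta))$ steps,

$$|E(\tilde x)-E(x)|\le\delta,\qquad\langle w,p-v\rangle\le\langle w,\tilde x-v\rangle\le\langle\nabla E(x),x-v\rangle+\delta .$$

For $s\in\{0,1/Q,\dots,1\}$ let $\tilde E_s$ be the value obtained by testing $x_s=y+s(v-y)$. If $\tilde E_1\le\tilde E_0$, take $s=1$. Otherwise bisection finds $s$ with $\tilde E_s\le\tilde E_0<\tilde E_{s+1/Q}$. Return the triple computed for $x_s$. The first inequality in (7) holds because $\tilde E_s\le\tilde E_0\le\phi(y)+\delta$.

The second is clear if $s=1$. Otherwise $e(s)=E(x_s)$ satisfies $e(s+1/Q)-e(s)>-2\delta$, and $e'$ is $4\Gamma^2$-Lipschitz. Hence

$$\langle\nabla E(x_s),x_s-v\rangle=-(1-s)e'(s)\le2\delta Q+2\Gamma^2/Q\le\tfrac34\eta ,$$

and (7) follows since $\delta\le\eta/4$. □

## 3 Proposed Algorithm

**Assumption 3.1**

(i) $C\subset H$ is nonempty, closed and convex, and $A=N_C$.

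(ii) $B=\nabla f$ is $L$-Lipschitz on $C$.

(iii) $f$ is $\gamma$-strongly quasiconvex on $C$ and attains its minimum $f^*$ over $C$ at $x^*$.

(iv) $L$, $\gamma$, $x_0$ and $R\ge\|x_0-x^*\|$ are known.

By decreasing $\gamma$, we may assume that $\kappa\in\{16,16^2,\dots\}$. Put

$$\ell=\log_2\kappa,\qquad\sigma_0=\kappa^{-1/2},\qquad\alpha=2^{-10}\kappa^{-3/4}.$$

The procedure $\mathcal S$ is always run with $\eta=\kappa^{-3}$ and with $\Gamma$ equal to a large absolute multiple of $\kappa$.

**Algorithm 3.2** *Multiscale forward-backward-forward algorithm (one stage)*

**Step 1:** Compute $\bar x=P_Cx_0$ and $a=P_C(\bar x-B\bar x/L)$. Translate and rescale the variable and $f$ so that $a=0$, $R=1/2$ and $L=1$. Set $b=u=0$ and $\sigma=\sigma_0$. Each scale $\sigma\in\{2\sigma_0,4\sigma_0,\dots\}$ has its own memory $(j,v)$, initially $(0,0)$, and its own radii

$$\rho_j=\min\{2^j\sigma,\ 1+2\sigma(\ell-j)\},\qquad0\le j\le\ell .$$

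**Step 2:** Begin a *round* with *level* $t=f(b)$ and $y_0=b$. Run Step 3 if $\sigma=\sigma_0$, and Step 4 otherwise. As soon as $\mathcal S$ returns a point with $f(y_i)\le t-\sigma^2$, the round *succeeds*: set $b\leftarrow y_i$ and $\sigma\leftarrow2\sigma$, leave $u$ and all memories unchanged, and repeat Step 2. A round that ends in any other way *fails* and is followed by Step 5.

**Step 3:** Put $u_0=u$. For $i=1,\dots,\kappa^{1/4}$ compute

$$(y_i,n_i,w_i)=\mathcal S(f,y_{i-1},u_{i-1}),\qquad u_i=(1-\alpha)u_{i-1}+\alpha(y_i-\kappa w_i).$$

Replace $u$ by the last $u_i$.

**Step 4:** Let $(j,v)$ be the memory of $\sigma$. If $j>\ell$, the round ends at once. Otherwise put $v_0=v$, $r=\|v\|+\sigma$ and

$$\pi(x)=\frac{\sigma^2}2\ln\Big(1+\frac{(\|x\|-r)_+^2}{\sigma^2}\Big).$$

For $i=1,2,\dots$ compute $(y_i,n_i,w_i)=\mathcal S(f+\pi,y_{i-1},v_{i-1})$ and proceed as follows.

(a) If $\|y_i\|\le r+\sigma$ and $2^{-j}\langle n_i,y_i\rangle\le\sigma^2/2$, the round ends. It is called *blocked*, and the memory is unchanged.

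(b) Otherwise let $v_i$ be the point of least norm among all $z$ satisfying

$$\langle v_{i-1},z-v_{i-1}\rangle\ge0,\qquad\langle By_i+n_i,z-y_i\rangle+2^{-j}\langle n_i,y_i\rangle\le0. \tag{8}$$

Put $\|v_i\|=\infty$ if there is no such $z$. If $\|v_i\|>r$, the round ends and is called an *advance*. The memory then becomes $(j,v_i)$ if $\|v_i\|\le\rho_j$, and $(j+1,0)$ otherwise.

**Step 5:** If $10\cdot2^{10}\sqrt\kappa$ rounds have failed at the scale $\sigma_0$, output $u$ in the original coordinates. Otherwise set $\sigma\leftarrow\max\{\sigma/2,\sigma_0\}$ and go to Step 2.

**Remark 3.3** Step 3 is a form of the geometric descent of Bubeck et al. (2015). It brings $u$ closer to $x^*$ whenever $f$ decreases slowly. Step 4 limits the time during which $f$ can decrease faster. The update (8) is that of Haugazeau (1968), as used in accelerated level methods (Lan 2015). The new ingredients are the logarithmic penalty $\pi$, the cuts for the shrunken sets $(1-2^{-j})C$, and the self-adaptive scale $\sigma$.

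**Remark 3.4** The algorithm evaluates $f$ and $B$ only on $C$ and stores $O(\log\kappa)$ vectors. If no bound $R$ is given, one step of (2) provides $y$ and $w\in(A+B)y$, and (5) gives $\|y-x^*\|\le2\|w\|/\gamma$.

## 4 Convergence results

### 4.1 The constrained problem

Let Assumption 3.1 hold. Since $x^*=P_C(x^*-Bx^*/L)$, we have $\|a-x^*\|\le2R$. The point $a$ minimizes over $C$ the quadratic upper model of $f$ at $\bar x$. Comparing with $x^*$ gives $f(a)\le f^*+LR^2$. After the normalization of Step 1, therefore,

$$0\in C,\qquad\|x^*\|\le1,\qquad f(0)-f^*\le1,\qquad\gamma=1/\kappa. \tag{9}$$

Levels never increase. A success requires $\sigma\le1$, so always $\sigma\le2$.

We first record the properties of $\pi$. Its radial derivative is $\sigma^2s/(\sigma^2+s^2)$ with $s=(\|x\|-r)_+$. Hence $\nabla\pi$ is $1$-Lipschitz and $\|\nabla\pi\|\le\sigma/2$. By (6) and (9), $\|b\|\le4\sqrt\kappa$. Since $\sigma\ge2\sigma_0$ in Step 4, this gives $\pi(b)\le\frac{\sigma^2}2\ln(1+4\kappa^2)\le\ell\sigma^2$. Summing (7), we obtain in every round

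$$f(y_I)+\frac18\sum_{i=1}^I\|w_i\|^2\le t+(\ell+1)\sigma^2\qquad\text{for }I\le\kappa^2. \tag{10}$$

In Step 4 the same bound holds with $(f+\pi)(y_I)$ in place of $f(y_I)$.

The choice of $\Gamma$ is justified by induction over the calls of $\mathcal S$. By (10) and (6), the arguments of each call satisfy $\phi(y_{i-1})-\inf_C\phi=O(\ell)$ and $\|y_{i-1}\|^2=O(\kappa\ell)$. Also $\|v_{i-1}\|\le r=O(\ell)$. The proofs below show, from the preceding calls alone, that $\|u_{i-1}\|=O(1)$ and $i\le\kappa^2$.

**Lemma 4.1** *The output of Algorithm 3.2 satisfies $\|u-x^*\|\le1/4$.*

*Proof* Consider Step 3. By (5) and (7), respectively,

$$\|y_i-\kappa w_i-x^*\|^2\le\kappa^2\|w_i\|^2,\qquad\|y_i-\kappa w_i-u_{i-1}\|^2\ge\kappa^2\|w_i\|^2-2\kappa\eta .$$

The identity for the squared norm of a convex combination now gives

$$\|u_i-x^*\|^2\le(1-\alpha)\|u_{i-1}-x^*\|^2+\alpha^2\kappa^2\|w_i\|^2+2\alpha\kappa\eta .$$

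As long as the round has not succeeded, (7) gives $\sum_i\|w_i\|^2\le8(\sigma_0^2+\kappa^{1/4}\eta)\le16/\kappa$.

Put $\zeta=\alpha\kappa^{1/4}/2=2^{-11}\kappa^{-1/2}$. Then $(1-\alpha)^{\kappa^{1/4}}\le1-\zeta$, and the error terms of one round add up to at most $\zeta(1/32+4\kappa^{-2})\le3\zeta/64$. A failed round therefore replaces $u$ by a point $u^+$ with

$$\|u^+-x^*\|^2\le(1-\zeta)\|u-x^*\|^2+\tfrac3{64}\zeta .$$

In particular, all $u_i$ satisfy $\|u_i-x^*\|^2\le2$. After $5/\zeta$ failures, $\|u-x^*\|^2\le e^{-5}+3/64\le1/16$. □

**Lemma 4.2** *Every round calls $\mathcal S$ at most $1+34\sqrt\ell\,\kappa^{1/4}$ times.*

*Proof* Only Step 4 needs an argument. Suppose that steps $1,\dots,I$ do not end the round, where $I\le\kappa^2$. For such a step, $\|v_i\|\le r$. Put $s=(\|y_i\|-r)_+$. Since $By_i+n_i=w_i-\nabla\pi(y_i)$, the second inequality in (8) yields

$$\langle w_i,y_i-v_i\rangle\ge\langle\nabla\pi(y_i),y_i-v_i\rangle+2^{-j}\langle n_i,y_i\rangle\ge\frac{\sigma^2s^2}{\sigma^2+s^2}+2^{-j}\langle n_i,y_i\rangle .$$

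Both terms on the right are nonnegative, the second because $0\in C$. One of them is at least $\sigma^2/2$, because the round is not blocked. With (7) we get

$$\langle w_i,v_{i-1}-v_i\rangle\ge\sigma^2/2-\eta\ge\sigma^2/4 .$$

The first inequality in (8) gives $\|v_i-v_{i-1}\|^2\le\|v_i\|^2-\|v_{i-1}\|^2$. Using $\|v\|\le\rho_j$ and $4\le\ell\le\sqrt\kappa$, we obtain

$$\sum_{i=1}^I\|v_i-v_{i-1}\|^2\le r^2-\|v\|^2\le\sigma^2(2/\sigma+4\ell+1)\le6\sqrt\kappa\,\sigma^2 .$$

Since $f(y_I)>t-\sigma^2$, (10) gives $\sum_{i\le I}\|w_i\|^2\le12\ell\sigma^2$. The Cauchy–Schwarz inequality now yields $I\le4\sqrt{72\ell}\,\kappa^{1/4}\le34\sqrt\ell\,\kappa^{1/4}$. This is less than $\kappa^2-1$, so the round ends before the restriction $I\le\kappa^2$ matters. □

**Lemma 4.3** *At each scale $\sigma>\sigma_0$, at most $O(\ell^2(\sigma^{-1}+\ell))$ rounds fail.*

*Proof* Fix $\sigma$. After a failure, the algorithm can return to this scale only through a success at the scale $\sigma/2$. Hence

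$$\text{the levels of successive failures at the scale }\sigma\text{ decrease by at least }\sigma^2/4. \tag{11}$$

Define $Y_j(t)=\{z\in(1-2^{-j})C: f(z)\le t-\sigma^2\}$. This subset of $C$ increases with $j$ and with $t$.

Let $z=(1-2^{-j})q\in Y_j(t)$ with $q\in C$, and suppose that (b) is executed in a round of level $t$. Then $f(z)<f(y_i)$, so $\langle By_i,z-y_i\rangle\le0$ by (5). Moreover,

$$\langle n_i,z-y_i\rangle=(1-2^{-j})\langle n_i,q-y_i\rangle-2^{-j}\langle n_i,y_i\rangle\le-2^{-j}\langle n_i,y_i\rangle .$$

So $z$ satisfies the second inequality in (8). Since levels never increase, induction and the characterization of projections show that, in any round of level $t$ and for every $v_i$ that exists, including $v_0=v$,

$$\langle v_i,z-v_i\rangle\ge0,\quad\text{and hence}\quad\|z\|\ge\|v_i\|,\qquad\text{for all }z\in Y_j(t). \tag{12}$$

If (8) has no solution, then $Y_j(t)$ is empty. In either case,

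$$\text{if the index passes from }j\text{ to }j+1\text{ at level }t,\text{ then }\|z\|>\rho_j\text{ for all }z\in Y_j(t). \tag{13}$$

We count the three kinds of failure.

*Case I: advances.* Each advance increases $j$, or increases $\|v\|$ by more than $\sigma$. So there are at most $\sum_j(\rho_j/\sigma+1)\le(\ell+1)(\sigma^{-1}+2\ell+1)$ advances.

*Case II: rounds with $j>\ell$.* The point $z=(1-1/\kappa)x^*$ lies in $(1-2^{-\ell})C$ and has norm at most $1=\rho_\ell$. Convexity of $f+\frac12\|\cdot\|^2$ on $C$ and (9) give $f(z)\le f^*+2/\kappa\le f^*+\sigma^2/2$. By (13), the index can pass $\ell$ only at a level below $f^*+\frac32\sigma^2$. By (11), at most six failures follow.

*Case III: blocked rounds.* Let $J=4(\ell+1458)$. We claim that $J+1$ successive failures at this scale cannot all be blocked. Suppose they are. They share one memory $(j,v)$. If the first has level $t'$ and the last has level $t$, then $t\le t'-(\ell+1458)\sigma^2$ by (11).

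Let $(p,n,w)$ be the triple that blocks the last round, and put

$$\beta=\min\{1,\ 8\cdot2^{-j}\},\qquad z=(1-\beta)p\in C .$$

We have $\|p\|\le\|v\|+2\sigma\le\rho_j+2\sigma\le3\cdot2^j\sigma$. Thus $\beta\|p\|\le24\sigma$, and also $\beta\langle n,p\rangle\le4\sigma^2$. Since $-Bp=n+\nabla\pi(p)-w$, the descent lemma and (10) give

$$\begin{aligned}f(z)&\le f(p)+4\sigma^2+24\sigma\big(\tfrac\sigma2+\|w\|\big)+288\sigma^2\\&\le f(p)+\tfrac18\|w\|^2+1456\sigma^2\ \le\ t+(\ell+1457)\sigma^2\ \le\ t'-\sigma^2 .\end{aligned}$$

In particular $f(z)<f(0)$. So $z\ne0$, $\beta=8\cdot2^{-j}$ and $j\ge4$. It follows that $z\in Y_{j-1}(t')\subset Y_j(t')$.

The index passed from $j-1$ to $j$ at a level at least $t'$. By (13),

$$\rho_{j-1}<\|z\|\le\|p\|\le\rho_j+2\sigma\le1+2\sigma(\ell-j+1).$$

By the definition of the radii, this forces $\rho_{j-1}=2^{j-1}\sigma$. Then $\beta\|p\|>4\sigma$, and $\|z\|<\|p\|-4\sigma<\|v\|$. This contradicts (12) for the round of level $t'$ and proves the claim.

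So each run of blocked failures has length $O(\ell)$. Together with Cases I and II, this proves the lemma. □

**Theorem 4.4** *Let Assumption 3.1 hold, with $\kappa\ge16$ and $0<\varepsilon\le1/2$. Algorithm 3.2 returns a point within $R/2$ of $x^*$ after $O(\kappa^{3/4}(\log\kappa)^{9/2})$ oracle calls. Repeating it with $R/2,R/4,\dots$ gives a point within $\varepsilon R$ of $x^*$ after*

$$O\big(\kappa^{3/4}(\log\kappa)^{9/2}\log(1/\varepsilon)\big)$$

*oracle calls.*

*Proof* There are $O(\ell)$ scales above $\sigma_0$, and their reciprocals sum to at most $\sqrt\kappa$. By Lemma 4.3, they account for $O(\ell^2\sqrt\kappa+\ell^4)=O(\ell^2\sqrt\kappa)$ failures. Each of these failures halves $\sigma$ and each success doubles it, so there are also $O(\ell^2\sqrt\kappa)$ successes. At most $O(\sqrt\kappa)$ rounds fail at $\sigma_0$.

Hence the algorithm stops after $O(\ell^2\sqrt\kappa)$ rounds. By Lemmas 4.2 and 2.5, each round uses $O(\ell^{5/2}\kappa^{1/4})$ oracle calls. Lemma 4.1 gives the accuracy, since $R=1/2$ after normalization. □

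### 4.2 The composite problem

The next bound follows from Tseng's standard estimate, just as in the constrained case treated by Alves et al. (2026).

**Proposition 4.5** *For the composite problem with $\kappa\ge1$, method (2) with $\lambda=1/(2L)$ satisfies $\|x_{k+1}-x^*\|^2\le(1-\frac1{4\kappa})\|x_k-x^*\|^2$.*

*Proof* The vector $w=(x_k-x_{k+1})/\lambda$ belongs to $(A+B)y_k$. By (5),

$$\begin{aligned}\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2&=\|x_k-y_k\|^2-\|x_{k+1}-y_k\|^2+2\lambda\langle w,y_k-x^*\rangle\\&\ge\tfrac34\|x_k-y_k\|^2+\tfrac1{2\kappa}\|y_k-x^*\|^2\ \ge\ \tfrac1{4\kappa}\|x_k-x^*\|^2 .\qquad\square\end{aligned}$$

## 5 Worst-case examples

Both lower bounds come from one construction. It uses three classical devices: a staggered maximum (Nemirovski and Yudin 1983), smoothing by infimal convolution (Guzmán and Nemirovski 2015), and a randomly hidden chain of coordinates (Woodworth and Srebro 2016; Carmon et al. 2020). The new device is a tree of pieces in which each piece is switched off only where the constraints force its parent to dominate it.

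### 5.1 A tree of pieces

Fix $m\ge1$. Number the $K=2^{m+1}-1$ nodes of the complete binary tree of height $m$ in post-order (left subtree, right subtree, root). Let $i_k$ be the height of node $k$, with leaves at height $0$. The parent $k^+$ of a node $k<K$ satisfies $k<k^+\le k+2^{i_k+1}$.

Let $D\ge14$, and let $\omega_k\ge1$ be weights that depend only on $i_k$. Let $\psi_k:\mathbb R\to\mathbb R$ be convex, continuously differentiable and piecewise $C^2$, with

$$\psi_k(s)=s\ \text{ for }s\le Di_k+2,\qquad\psi_k''\le\frac{\omega_k^2}8,\qquad\psi_k(s)\ge s+9\cdot2^{i_k}\ \text{ at }s=D(i_k+1). \tag{14}$$

In particular $\psi_k'\ge1$. Put

$$\Omega=\{\xi\in\mathbb R^K:\xi_{k^+}\le\xi_k+2\text{ for all }k<K\},\qquad\Phi_k(\xi)=-3k-\psi_k(\xi_k).$$

Call $k$ *alive* at $\xi$ if $k=K$ or $\xi_k<D(i_k+1)$. Define $\Phi(\xi)=\max\{\Phi_k(\xi):k\text{ alive at }\xi\}$.

**Lemma 5.1** *Each $\xi\in\Omega$ has a neighborhood on which $\Phi$ is the maximum of the fixed family $\{\Phi_k:k\text{ alive at }\xi\}$.*

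*Proof* Only a node $k<K$ with $\xi_k=D(i_k+1)$ can change its status near $\xi$. For such a node, $\xi_{k^+}\le Di_{k^+}+2$. So $k^+$ is alive, and (14) gives

$$\Phi_{k^+}(\xi)=-3k^+-\xi_{k^+}\ge-3k-6\cdot2^{i_k}-\xi_k-2>\Phi_k(\xi).$$

Both facts persist near $\xi$, so $k$ does not affect the maximum there. □

Now put

$$W=\sum_k\omega_k^2,\qquad\Theta=2D(m+1),\qquad R=\Theta\sqrt W,\qquad\nu=\frac1{2\Theta W}.$$

For orthonormal vectors $e_1,\dots,e_K$ in a Euclidean space, let $\theta_k(x)=\langle e_k,x\rangle/\omega_k$ and $\xi_k(x)=\theta_k(x)-\nu\|x\|^2$. Define the compact convex set

$$X=\{x:\ \|x\|\le R,\ \ \theta_k(x)\ge-1\ (k\le K),\ \ \theta_{k^+}(x)\le\theta_k(x)+2\ (k<K)\}.$$

For $x\in X$ we have $\xi(x)\in\Omega$ and

$$\|\nabla\xi_k(x)\|\le1/\omega_k+2\nu R\le2/\omega_k. \tag{15}$$

Let $F_k=\Phi_k\circ\xi$. Let $F=\Phi\circ\xi$ on $X$, and $F=+\infty$ elsewhere.

**Lemma 5.2** *The function $F+\frac14\|\cdot\|^2$ is convex and lower semicontinuous, and $F$ is $2\nu$-strongly quasiconvex. Its minimizer $x^*$ lies in the span of the $e_k$ and satisfies $\theta_k(x^*)\ge3\Theta/7$ for all $k$.*

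*Proof* By (14) and (15), along any segment in $X$ traversed at unit speed, the second derivative of $F_k$ is almost everywhere at least $-\psi_k''\|\nabla\xi_k\|^2\ge-1/2$. By Lemma 5.1, $F+\frac14\|\cdot\|^2$ is continuous and locally convex on $X$, hence convex.

Let $y=(1-s)x+sz$ with $x,z\in X$. Then

$$\xi_k(y)\ge\min\{\xi_k(x),\xi_k(z)\}+\nu s(1-s)\|x-z\|^2 .$$

If $k$ is alive at $y$, it is alive at the endpoint attaining this minimum. Since $\psi_k'\ge1$, we get $F_k(y)\le\max\{F(x),F(z)\}-\nu s(1-s)\|x-z\|^2$. This proves strong quasiconvexity.

The minimizer is unique, so by reflection symmetry it lies in the span of the $e_k$. At $\hat x=\Theta\sum_k\omega_ke_k\in X$, every $\xi_k$ equals $\Theta/2$, and only the root is alive. Hence $F_K(x^*)\le F(x^*)\le F(\hat x)=F_K(\hat x)$, which gives $\theta_K(x^*)\ge\Theta/2$. Descending the tree, $\theta_k(x^*)\ge\Theta/2-2m\ge3\Theta/7$. □

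For $\mu\ge1$, let $T(z,\mu)$ be the minimizer of the strongly convex function $F+\frac\mu2\|\cdot\|^2-\langle z,\cdot\rangle$. A *query* at $(z,\mu)$ returns $T(z,\mu)$ and $F(T(z,\mu))$. Let $F^{[k]}$ be defined like $F$, but with $e_j$ replaced by $0$ for $j>k$, both in the pieces and in $X$. Let $z^\perp$ be the component of $z$ orthogonal to $e_1,\dots,e_K$.

**Lemma 5.3** *Suppose that*

$$|\langle e_j,z\rangle|\le\frac{\|z^\perp\|}{2R}\qquad\text{for all }j\ge k. \tag{16}$$

*Then a query at $(z,\mu)$ has the same answer for $F$ as for $F^{[k]}$.*

*Proof* Let $y$ be the minimizer for $F^{[k]}$. By Lemma 5.1, this function is locally a maximum of smooth functions, and its constraints are strict at the origin. The Karush–Kuhn–Tucker conditions give

$$\mu'y=z+\sum_{j\le k}a_je_j$$

for some scalars $a_j$ and some $\mu'\ge\mu$. Hence $\|z^\perp\|\le\mu'R$. By (16), $|\langle e_j,z\rangle|/\mu'\le1/2$ for $j\ge k$. In particular, $|\theta_j(y)|\le1/2$ for $j>k$.

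We claim that $\theta_k(y)\le3/2$. We may assume $\theta_k(y)>-1$. The truncated constraint linking $k$ to its parent reads $0\le\theta_k+2$ and is inactive. The constraints linking $k$ to its children make nonpositive contributions to $a_k$. So $a_k\le\psi_k'(\xi_k(y))/\omega_k$, and (14) gives

$$\theta_k(y)\le\frac12+\frac{\psi_k'(\xi_k(y))}{\omega_k^2}\le\frac32+\frac18(\theta_k(y)-2)_+ .$$

This proves the claim.

Thus $k$ is alive at $y$ and $F_k(y)\ge-3k-\frac32+\nu\|y\|^2$. For $j>k$, the $j$-th piece is at most $-3j+\frac12+\nu\|y\|^2<F_k(y)$, in both the full and the truncated version. All constraints involving an index $j>k$ are strict at $y$ in both versions. So $F=F^{[k]}$ near $y$. Therefore $y$ is a local, and hence the global, minimizer of the problem defining $T(z,\mu)$. □

To hide the $e_k$, take a space with an orthonormal basis indexed by the nonempty words of length at most $K$ over an alphabet of $Z=\lceil32R^2K\rceil$ letters. For a word $\mathbf a$ of length $K$, let $e_k$ be the basis vector indexed by its prefix of length $k$. This defines $F_{\mathbf a}$, $X_{\mathbf a}$ and $x^*_{\mathbf a}$, with $\|x^*_{\mathbf a}\|\le R$.

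**Lemma 5.4** *For every randomized algorithm that makes fewer than $2^m$ queries, there is a word $\mathbf a$ for which its output $x$ satisfies $\|x-x^*_{\mathbf a}\|>R/4$ with probability at least $3/4$.*

*Proof* By averaging, it suffices to treat a deterministic algorithm and a uniformly random word. We may assume that exactly $2^m-1$ queries are made. Run the algorithm with its $k$-th query $(z_k,\mu_k)$ answered by $F^{[k]}$, and call its output $z_{2^m}$. Then $z_k$ depends only on the first $k-1$ letters.

Let $S_k$ be the squared norm of the part of $z_k$ indexed by words of length at least $k$. Given the first $k-1$ letters, the expectation of $\sum_{j\ge k}\langle e_j,z_k\rangle^2$ is at most $S_k/Z$. By Markov's inequality and a union bound, with probability at least $3/4$ this sum is at most $S_k/(8R^2)$ for every $k\le2^m$.

On that event $\|z_k^\perp\|^2\ge S_k/2$, so each $z_k$ satisfies (16). By Lemma 5.3 and induction, the run coincides with the run on $F_{\mathbf a}$, and $x=z_{2^m}$.

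If $\|x\|\ge2R$, then $\|x-x^*_{\mathbf a}\|\ge R$. Otherwise (16) gives $|\langle e_j,x\rangle|\le1\le\Theta\omega_j/28$ for $j\ge2^m$. These nodes form the right subtree and the root, so they carry at least half of $W$. By Lemma 5.2,

$$\|x-x^*_{\mathbf a}\|\ge\Big(\frac37-\frac1{28}\Big)\Theta\sqrt{W/2}>\frac R4 .\qquad\square$$

### 5.2 The two examples

**Example 5.5** (Composite problem) Take

$$D=14,\qquad\omega_k^2=2^{i_k},\qquad\psi_k(s)=s+\frac{2^{i_k}}{16}(s-Di_k-2)_+^2 .$$

Then (14) holds and $W=(m+1)2^m$. Put $f=-\frac12\|\cdot\|^2$ and $g=F_{\mathbf a}+\frac12\|\cdot\|^2$. By Lemma 5.2, this is a composite problem with $L=1$ and

$$\kappa=\frac1{2\nu}=28(m+1)^22^m. \tag{17}$$

Since $J_\lambda^Ax=T(x/\lambda,1+1/\lambda)$, each oracle call can be answered with one query.

**Example 5.6** (Constrained problem) Take

$$M=2^{m/6},\quad\tau=16M^2,\quad D=2\tau+2,\quad s_k=1+\frac{9\cdot2^{i_k}}\tau,\quad\omega_k=\max\Big\{1,\frac{s_k}M\Big\}.$$

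Define $\psi_k$ by $\psi_k(0)=0$ and

$$\frac1{\psi_k'(s)}=\max\Big\{1-\frac{(s-Di_k-2)_+}\tau,\ \frac1{s_k}\Big\}.$$

Then $\psi_k''\le(\psi_k')^2/\tau\le\omega_k^2/16$. Also $\psi_k'=s_k$ on the interval of length $\tau$ that ends at $D(i_k+1)$. So (14) holds. By (15), $\|\nabla F_k\|\le2M$ on $X_{\mathbf a}$. Put

$$f(x)=\min_y\Big\{F_{\mathbf a}(y)+\tfrac12\|x-y\|^2\Big\},\qquad C=\bigcap_{\mathbf b}X_{\mathbf b},$$

where $\mathbf b$ runs over all words of length $K$. The set $C$ does not depend on $\mathbf a$. By Lemma 2.4, $\nabla f$ is $1$-Lipschitz on the whole space, and one query at $(x,1)$ determines $f(x)$ and $\nabla f(x)$.

*The minimizer.* The point $x^*_{\mathbf a}$ minimizes $f$. Its coordinates $\theta_k$ with respect to another word $\mathbf b$ are unchanged before the first position at which the words differ, and are zero from that position on. They are nonnegative and $k<k^+$, so $x^*_{\mathbf a}\in X_{\mathbf b}$. Thus $x_{\mathbf a}^*$ lies in $C$ and minimizes $f$ there.

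*Strong quasiconvexity.* Write $F=F_{\mathbf a}$ and $X=X_{\mathbf a}$. Since $\psi_k''\le(\psi_k')^2/\tau$, each $e^{\Phi_k/\tau}$ is convex. By Lemma 5.1, $e^{\Phi/\tau}$ is convex on $\Omega$.

Let $y,y'\in X$, and let $k$ be an alive node attaining the maximum at $y$. We bound the directional derivative of $e^{\Phi/\tau}$ at $\xi(y)$ from below by that of $e^{\Phi_k/\tau}$, and obtain

$$-\psi_k'(\xi_k(y))\,\big(\xi_k(y')-\xi_k(y)\big)\le\tau\big(e^{(F(y')-F(y))/\tau}-1\big).$$

The left side equals $\langle\nabla F_k(y),y'-y\rangle+\nu\psi_k'(\xi_k(y))\|y'-y\|^2$. Every $d\in\partial F(y)$ is a convex combination of such gradients $\nabla F_k(y)$ plus a vector $n\in N_X(y)$. Hence

$$\langle d,y'-y\rangle+\nu\|y'-y\|^2\le\tau\big(e^{(F(y')-F(y))/\tau}-1\big). \tag{18}$$

Now let $x,x'\in X$ with $f(x')\le f(x)$. Write $x=y+d$ and $x'=y'+d'$ as in Lemma 2.4, so that $d=\nabla f(x)$. Because $\langle n,d\rangle=\langle n,x-y\rangle\le0$, we have $\|d\|\le2M$. Likewise $\|d'\|\le2M$.

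The inequality $f(x')\le f(x)$ reads

$$F(y')-F(y)\le\Delta:=\tfrac12(\|d\|^2-\|d'\|^2).$$

Here $|\Delta|\le\tau$ and $|\Delta|\le2M\|d-d'\|$. Therefore

$$\tau(e^{\Delta/\tau}-1)\le\Delta+\Delta^2/\tau\le\Delta+\tfrac14\|d-d'\|^2 .$$

Adding the identity $\langle d,d'-d\rangle=-\Delta-\frac12\|d-d'\|^2$ to (18), we find

$$\langle\nabla f(x),x'-x\rangle\le-\nu\|y'-y\|^2-\tfrac14\|d'-d\|^2\le-\tfrac\nu2\|x'-x\|^2 .$$

By Lemma 2.3, $f$ is $\frac\nu2$-strongly quasiconvex on $X$, and hence on $C$.

*The condition number.* Since $\sum_k4^{i_k}\le2\cdot4^m=2M^{12}$, we have $W=O(K+M^{12}\tau^{-2}M^{-2})=O(M^6)$. Also $\Theta=O(mM^2)$. Hence

$$\kappa=2/\nu=4\Theta W=O(m\,2^{4m/3}). \tag{19}$$

**Theorem 5.7** *There are absolute constants $c_1,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/4$,*

$$N_{\rm con}(\kappa,\varepsilon)\ge c_1\Big(\frac\kappa{\log\kappa}\Big)^{3/4},\qquad N_{\rm comp}(\kappa,\varepsilon)\ge c_1\frac\kappa{(\log\kappa)^2}.$$

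*The first bound holds even if $C$ is known to the algorithm and only evaluations of $f$ and $\nabla f$ are counted.*

*Proof* In each example, choose the largest $m$ for which its condition number is at most $\kappa$. The example then belongs to the class with parameter $\kappa$, because the modulus $\gamma$ may always be decreased. Take $x_0=0$ and $R=\Theta\sqrt W$. By Lemma 5.4, at least $2^m$ calls are needed. The bounds follow from (19) and (17). In Example 5.6, the set $C$ carries no information about $\mathbf a$. □

Theorem 4.4, Proposition 4.5 and Theorem 5.7 together prove (3) and (4).

## 6 Conclusion

Under strong quasiconvexity, the possible gain over Tseng's method depends on the backward operator. For normal cones, the dimension-independent complexity has exponent $3/4$ in the condition number, and Algorithm 3.2 attains this exponent. For general subdifferentials the exponent is $1$. There, at fixed accuracy, inertial terms, correction terms and self-adaptive stepsizes can save at most a factor $O(\log^2\kappa)$ in the worst case.

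Algorithm 3.2 was designed for its exponent, and we make no claim about its practical speed. We have not determined the exact logarithmic factors, whether the lower bounds hold with the factor $\log(1/\varepsilon)$, or whether the exponent $3/4$ can be reached without function values.
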